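# Limits of Anti-diversification Under Correlation Uncertainty with Independent Random Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines how far the anti-diversification effect of correlation ambiguity extends. We consider the long-only portfolio that minimizes a worst-case spectral risk measure when means and variances are known and each correlation lies in an interval. The number n of assets is large. The intervals contain a well-conditioned, positively correlated reference matrix, and their upper ends exceed it by independent and identically distributed margins whose distribution function behaves like a power at zero. We prove a lower bound on the number of assets held and show that its order is attained. In an equicorrelated market with equal volatilities and evenly spaced means, half of the wealth is spread over an order of $n^{1/2}$ assets without ambiguity, and over an order of $\delta^{1/4}n^{3/4}$ assets when the margins are uniform on $[0,\delta]$. Ambiguity therefore increases diversification by a polynomial factor. If the means are instead nearly equal, the robust portfolio converges to equal weights, and we determine the leading constant of its excess variance.

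## 1 Introduction

The benefit of diversification in the model of Markowitz [18] depends on correlations, which are hard to estimate. A natural response is to optimize against the least favourable correlation matrix in a given set. Tsang, Sit and Wong [24] do so for spectral risk measures [1], with known means and variances, an interval for each correlation and no short selling. Their computed portfolios mostly hold about 10 of 45 stocks, and they conclude that dependence ambiguity favours anti-diversification.

Several theoretical results point the same way. When the dependence is completely unknown, Pflug and Pohl [21] show that a single asset is optimal for subadditive, comonotone additive and positively homogeneous risk measures. Liu and Liu [17] recently extended this to several non-convex risk measures. Liu and Zeng [16] and Pham, Wei and Zhou [22] derive under-diversification from correlation ambiguity in mean-variance models. Equal weights, by contrast, are known to arise from large Wasserstein ambiguity, which also affects the marginal distributions [20].

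One may thus hope to strengthen the observation of [24] to a general sparsity theorem for correlation intervals. We show that this is impossible. The obstacle is that the least favourable matrix must be positive semidefinite, while a large matrix specified entry by entry typically is not (see [12]). When the upper bounds are irregular, the correlations within a large group of assets cannot all be raised together, and the larger the group, the smaller the possible increase.

We obtain three results, all for large markets with independent random margins (Assumptions 1 and 2). First, if some portfolio spread over k assets is nearly optimal for the reference matrix, and k exceeds every power of $\log n$, then every robust optimum needs at least a constant multiple of k assets to hold half of its wealth (Theorem 1). Second, we give an equicorrelated market in which this order is attained and is polynomially larger than without ambiguity. If positive semidefiniteness is dropped, the same data give only $O(\log n)$ assets (Theorem 2). Third, in an equicorrelated market with equal volatilities and nearly equal means, the robust portfolio converges in $\ell_1$ to equal weights, with an explicit excess variance (Theorem 3). To our knowledge, these are the first results in which correlation ambiguity alone raises the order of the number of assets held.

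With equal means and volatilities, the problem is closely related to the doubly nonnegative bound for standard quadratic programs [5]. Random programs of this kind are known to have very sparse solutions [8] and, under tail conditions, exact relaxations [7]. The unit diagonal of a correlation matrix places us in a different regime. Our methods are closest to work on the Lovász number and the vector chromatic number of random graphs. Orders of magnitude were found in [13] and [9], leading constants for large constant degree in [3] and [4], and the constant for edge density one half in Potechin and Xu [26]. Those results concern optimal values. To locate an optimal solution, we need weighted constructions that hold simultaneously for exponentially many subsets of assets.

Section 2 formulates the problem. Section 3 gives the lower bound, Sect. 4 the example and Sect. 5 the equal-weight limit. Section 6 concludes. Complete proofs are in the Supplementary Material that follows it.

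## 2 Problem Formulation

There are n assets with means $\mu_i$ and standard deviations $\sigma_i$. Write $\sigma=\operatorname{diag}(\sigma_i)$, $J=\mathbf 1\mathbf 1^{\mathsf T}$ and $\Delta=\{x\ge0:\mathbf 1^{\mathsf T}x=1\}$. For entrywise bounds $\underline C,\overline C$ with unit diagonal, define

$$\mathcal C=\{C\succeq0:\underline C\le C\le\overline C\},\qquad \bar v(x)=\max_{C\in\mathcal C}(\sigma x)^{\mathsf T}C(\sigma x).$$

Fix a non-constant, square-integrable spectral function $\phi$, and put $\kappa=(\|\phi\|_2^2-1)^{1/2}>0$. By Theorem 1 of [24], which builds on [15], the worst-case spectral risk of $x$ over all distributions with these moments is

$$f(x)=-\mu^{\mathsf T}x+\kappa\sqrt{\bar v(x)}.$$

We call any minimizer $x^*$ of $f$ on $\Delta$ a *robust portfolio*. This is the single-period problem from which [24] obtains its multi-period solution.

The data $\mu,\sigma,C^0$ below are deterministic and may depend on n. The constants $\kappa,\theta$ and the distribution function $F$ do not depend on n.

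**Assumption 1** The reference correlation matrix $C^0$ satisfies $C^0\succeq\theta I$ and $C^0_{ij}\ge\theta$, and $\theta\le\sigma_i\le1/\theta$, for some $\theta\in(0,1)$.

**Assumption 2** For $i<j$, we have $\overline C_{ij}=\min\{1,C^0_{ij}+U_{ij}\}$. The margins $U_{ij}=U_{ji}\ge0$ are independent with distribution function $F$, and $F(u)\sim bu^\gamma$ as $u\downarrow0$ for some $b,\gamma>0$. The lower bounds satisfy $\underline C\le C^0$ and may depend on the margins.

**Remark 1** Margins uniform on $[0,\delta]$ have $\gamma=1$ and $b=1/\delta$. The assumption covers symmetric intervals $C^0_{ij}\pm U_{ij}$. It also covers intervals of a common width $\delta$, centred at estimates with independent errors uniform on $[-\delta/2,\delta/2]$. A positive minimum margin can be absorbed into $C^0$, provided that Assumption 1 still holds.

Let $v_0$ and $f_0$ be the analogues of $\bar v$ and $f$ for $\mathcal C=\{C^0\}$. Let $T_m(x)$ be the sum of the m largest weights of $x$. We measure diversification by

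$$N(x)=\min\{m:T_m(x)\ge1/2\}.$$

This is a lower bound for the number of assets held, and it cannot be inflated by negligible positions.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c,K$ denote positive constants that may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

## 3 A Lower Bound on Diversification

The relevant scale is

$$\lambda_k=(bk)^{-1/(\gamma+2)},\qquad\text{so that}\quad k\lambda_k^2F(s\lambda_k)\to s^\gamma\quad(k\to\infty).\tag{1}$$

Informally, raising the correlations among k assets by $t$ leaves holes at a fraction $F(t)$ of the pairs. The holes create negative eigenvalues of size about $t\sqrt{kF(t)}$, which can be absorbed only if $t$ is at most of order $\lambda_k$. The first lemma makes this precise.

**Lemma 1** *Under Assumptions 1 and 2, let $y\in\Delta$ be deterministic with $\|y\|_2^2\le1/k$, where $k\to\infty$. Then w.h.p. $\bar v(y)\le v_0(y)+K\lambda_k$, where $K$ depends only on $\theta$.*

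For the reverse inequality we construct members of $\mathcal C$.

**Definition 1** Let $A\subseteq\{1,\dots,n\}$, $q\in\mathbb R^A$ and $h>0$. A *$(q,h)$-lift on $A$* is a symmetric matrix $B$ indexed by $A$, with zero diagonal, such that $0\le B_{ij}\le U_{ij}$ for $i\ne j$ and $B\succeq qq^{\mathsf T}-hI$.

Vectors are restricted to the index set where necessary. If $C^0\succeq hI$ and $B$ is padded with zeros, then $C^0+B\in\mathcal C$. Hence

$$\bar v(x)\ge v_0(x)-h\|\sigma x\|_2^2+\Big(\sum_{i\in A}q_i\sigma_ix_i\Big)^2.\tag{2}$$

The investor selects assets after seeing the bounds, so lifts are needed on all subsets at once. The next lemma provides the required probability.

**Lemma 2** *Under Assumption 2, for each $\varepsilon\in(0,1)$ there are $t_0,K>0$ with the following property. Let $A,q,h$ and $t\le t_0$ be deterministic. Suppose that, with probability at least $1/2$, there is a $(q,h)$-lift on $A$ with entries at most $t$. Then for every $r>0$, with probability at least $1-2e^{-r}$, there is a $(\sqrt{1-\varepsilon}\,q,\,h+\varepsilon)$-lift on some $A'\subseteq A$ with $|A\setminus A'|\le Krt$.*

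**Lemma 3** *Under Assumptions 1 and 2, put $m_0=\lceil(\log n)^{2\gamma+4}\rceil$. There is $c=c(\theta,\gamma)>0$ such that w.h.p. every set $A$ of size $m\ge m_0$ has a subset $A'$ with $|A\setminus A'|\le m/2$ that carries a $(\sqrt{c\lambda_m}\,\mathbf 1,\theta)$-lift.*

These lemmas lead to the main result of this section.

**Theorem 1** *Let Assumptions 1 and 2 hold, fix $L>0$, and let $k=k_n$ satisfy $\log k/\log\log n\to\infty$. Suppose that a deterministic $y\in\Delta$ satisfies*

$$\|y\|_2^2\le1/k,\qquad f_0(y)\le\min_\Delta f_0+L\lambda_k.$$

*Then there are $c,K>0$, depending only on $\theta,\kappa,\gamma,L$, such that w.h.p. $\min_\Delta f\le\min_\Delta f_0+K\lambda_k$ and every robust portfolio satisfies*

$$T_m(x^*)\le K(m/k)^{1/(2\gamma+4)}+o(1)\quad\text{uniformly in }m.$$

*In particular, $N(x^*)\ge ck$.*

**Remark 2** Take $y$ to be the minimizer of $f_0$, and $k=1/\|y\|_2^2$ its effective number of assets. If k meets the growth condition, ambiguity cannot push $N(x^*)$ below a constant multiple of k. Since $\lambda_k\gg1/k$, the theorem often applies with a much larger k.

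## 4 A Market in Which Ambiguity Increases Diversification

From now on we consider the equicorrelated market

$$C^0=\rho J+(1-\rho)I,\qquad\sigma_i=\sigma_0,\tag{3}$$

with fixed $\rho\in(0,1)$ and $\sigma_0>0$. It satisfies Assumption 1. For comparison, let $\hat f(x)=-\mu^{\mathsf T}x+\kappa\sigma_0(x^{\mathsf T}\overline Cx)^{1/2}$. This is the objective obtained by deleting the constraint $C\succeq0$.

**Theorem 2** *Assume (3) and Assumption 2. Let $\mu_i=\mu_0-di/n$ for a fixed $d>0$, and put*

$$k=b^{-1/(\gamma+3)}\,n^{(\gamma+2)/(\gamma+3)}.$$

(a) *The minimizer $x^0$ of $f_0$ has $\Theta(\sqrt n)$ positive weights, and $N(x^0)=\Theta(\sqrt n)$.*

(b) *W.h.p. every robust portfolio satisfies $ck\le N(x^*)\le Kk$, where $c,K$ depend only on $\rho,\sigma_0,d,\kappa,\gamma$.*

(c) *W.h.p. every minimizer $\hat x$ of $\hat f$ on $\Delta$ satisfies $N(\hat x)=O(\log n)$.*

**Remark 3** Part (b) shows that the bound $N(x^*)\ge ck$ in Theorem 1 has the right order. For any fixed $\delta<1-\rho$, we obtain the following comparison. The second row is part (a) with $\rho+\delta$ in place of $\rho$.

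| Model | Assets holding half of the wealth |
|---|---|
| No ambiguity | $\Theta(n^{1/2})$ |
| All margins equal to $\delta$ | $\Theta(n^{1/2})$ |
| Margins uniform on $[0,\delta]$ | $\Theta(\delta^{1/4}n^{3/4})$ |
| The same margins, without $C\succeq0$ | $O(\log n)$ |

The constants in the third row do not depend on $\delta$, so this order grows with the level of ambiguity.

## 5 Convergence to the Equally-Weighted Portfolio

When the means are nearly equal, we can identify the solution and the leading constant. Define

$$\tau=\left(\frac{2(\gamma+1)(\gamma+2)(1-\rho)^2}{bn}\right)^{1/(\gamma+2)}.$$

Throughout this section, (3) and Assumption 2 are in force.

**Lemma 4** *W.h.p. $\bar v(\mathbf 1/n)\le\sigma_0^2\{\rho+(1+o(1))\tau\}$.*

The lifts of Lemma 3 lose a constant factor. We recover it by making small adjustments to all entries. The next lemma plays the role of the non-backtracking constructions of [3, 4]. It allows weights and unequal variances, and it controls every entry.

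**Lemma 5** *Fix $K,\ell>0$ and $\eta\in(0,1)$. Let $Y$ be a symmetric $n\times n$ matrix with zero diagonal and independent centred entries above it, with $|Y_{ij}|\le K\tau$ and $\mathbb EY_{ij}^2\le K/n$. Suppose that deterministic $g_i\in[1/K,K]$ satisfy*

$$\sum_j\Big(\frac{g_i}{g_i+g_j}\Big)^2\,\mathbb EY_{ij}^2\le(1-\eta)\ell^2\quad\text{for all }i.$$

*Then there is a real matrix $M\succeq0$, determined by $Y$, such that w.h.p. $\max_i|M_{ii}-\ell|=o(1)$ and $\max_{i\ne j}|M_{ij}+Y_{ij}|=o(\tau)$.*

**Lemma 6** *Fix $\varepsilon\in(0,1/2)$. Let $q\in[1/3,3]^n$ be deterministic with $n^{-1}\sum_jq_j^{2\gamma+4}=1$. With probability tending to one uniformly in $q$, there is a $\big((1-\varepsilon)\sqrt\tau\,q,\ (1-\varepsilon/2)(1-\rho)\big)$-lift on $\{1,\dots,n\}$ with entries at most $10\tau$.*

Tilting $q$ towards the overweighted assets gains at first order in (2), while the normalization of $q$ costs only at second order. This forces the weights to be asymptotically equal.

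**Theorem 3** *Assume (3), Assumption 2 and $\max_i\mu_i-\min_i\mu_i=o(n^{-1/(\gamma+2)})$. Then, in probability and uniformly over robust portfolios,*

$$\|x^*-\mathbf 1/n\|_1\to0,\qquad\frac{\bar v(x^*)/\sigma_0^2-\rho}{\tau}\to1.$$

**Remark 4** For margins uniform on $[0,\delta]$, we have $\tau=\{12(1-\rho)^2\delta/n\}^{1/3}$. Without ambiguity, the corresponding excess for equal weights is $(1-\rho)/n$.

**Remark 5** Theorem 3 covers markets whose reference optimum is concentrated. Fix $a\in(1/(\gamma+2),1)$ and let $m=\lceil n^a\rceil$. Give m assets a mean exceeding the common mean of the others by $\kappa\sigma_0/(m\sqrt\rho)$. The first-order conditions show that $f_0$ is minimized by equal weights on these m assets alone. The robust portfolio nevertheless converges to equal weights on all n assets.

## 6 Conclusion

Anti-diversification is not a general consequence of interval uncertainty in correlations. Under Assumptions 1 and 2, positive semidefiniteness makes a large portfolio a hedge against correlation ambiguity itself. This can raise the number of assets by a power of n, and it can make equal weights asymptotically optimal.

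The results are asymptotic and do not contradict the 45-stock experiment of [24]. They concern the model with unrestricted support, not its scenario version. Independent margins describe bounds that are set pair by pair. Confidence intervals computed from one common sample have dependent margins, and we leave that case open.

## Supplementary Material

### A Tools

We use the Bernstein, Hoeffding and Efron–Stein inequalities, symmetrization and contraction [6], and the following four results.

**(T1)** (Vu [25]) Fix $s,a>0$. Let $Y$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and centred, with variance at most $s/m$ and absolute value at most $m^{-a}$. Then $\|Y\|\le2\sqrt s+o(1)$ with probability tending to one as $m\to\infty$.

**(T2)** (Talagrand and Maurey; see [14, 19]) Let $E$ have independent coordinates with density $e^{-|s|}/2$, and let $\mathcal A$ be a Borel set with $\mathbb P(E\in\mathcal A)\ge1/2$. With probability at least $1-2e^{-r}$, we can write $E=E'+u+u'$ with $E'\in\mathcal A$, $\|u\|_2\le6\sqrt r$ and $\|u'\|_1\le9r$.

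**(T3)** (Talagrand; see [14]) A convex 1-Lipschitz function of independent variables in $[-t,t]$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16t^2)}$.

**(T4)** (Grothendieck; see [23]) For a real matrix $Y$ and a correlation matrix $C$, we have $|\langle C,Y\rangle|\le2\|Y\|_{\infty\to1}$, where $\|Y\|_{\infty\to1}=\max_{s\in\{\pm1\}^n}\|Ys\|_1$.

### B Proofs for Section 3

**Proof of Lemma 1.** Put $w=\sigma y$, $t=\lambda_k$, $p=F(t)$ and $\chi_{ij}=\mathbf 1\{U_{ij}\le t\}$. Let $Y$ be strictly upper triangular with $Y_{ij}=w_iw_j(\chi_{ij}/p-1)$. For $C\in\mathcal C$, the matrix $B=C-C^0$ has zero diagonal and $B_{ij}\chi_{ij}\le t\chi_{ij}$. Applying (T4) to $C$ and $C^0$ gives

$$\tfrac12w^{\mathsf T}Bw=\sum_{i<j}B_{ij}w_iw_j\frac{\chi_{ij}}p-\langle B,Y\rangle\le\tfrac t2\|w\|_1^2+(t+4)\|Y\|_{\infty\to1}.$$

We estimate the last norm as in [11]. The rows $Y_i$ are independent, and $\mathbb EY_{ij}^2\le w_i^2w_j^2/p$. With independent random signs $\epsilon_i$, symmetrization and contraction give

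$$\mathbb E\|Y\|_{\infty\to1}\le\max_s\sum_i\mathbb E|Y_is|+2\sum_j\mathbb E\Big|\sum_i\epsilon_iY_{ij}\Big|\le\frac{3\|w\|_1\|w\|_2}{\sqrt p}.$$

By (1), $kp\sim t^{-2}$, so this is at most $(3+o(1))\theta^{-2}t$. By the Efron–Stein inequality, the variance of $\|Y\|_{\infty\to1}$ is at most $\|w\|_2^4/p=O(t^2/k)$. Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 2.** Let $Q$ be the left-continuous quantile function of $F$, so that $Q(v)>u$ exactly when $v>F(u)$. Realize $U_{ij}=Q(e^{-|E_{ij}|})$, with $E$ as in (T2). Put $\eta=\gamma\varepsilon/4$. Since $\{(1-\varepsilon)/(1-\varepsilon/2)\}^\gamma\le e^{-\gamma\varepsilon/2}$, there is $t_0$ such that

$$F((1-\varepsilon)u)\le e^{-\eta}F((1-\varepsilon/2)u)\quad\text{for }0<u\le t_0.$$

For such $u$, it follows that

$$Q(v')\ge u\ \text{ and }\ v\ge e^{-\eta}v'\quad\Longrightarrow\quad Q(v)>(1-\varepsilon)u.\tag{4}$$

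Let $\mathcal A$ be the set of $E$ for which the assumed lift exists. On the event in (T2), take $E'\in\mathcal A$ and a lift $B'$ for the margins determined by $E'$. Call a pair *bad* if $|E_{ij}-E'_{ij}|>\eta$. There are at most $K_1r$ bad pairs, where $K_1=144/\eta^2+18/\eta$. Write $B'=B^g+B^b$, where $B^b$ consists of the entries at bad pairs. By (4), $0\le(1-\varepsilon)B^g_{ij}\le U_{ij}$.

Delete the indices whose row sum in $B^b$ exceeds $\varepsilon$. There are at most $2K_1rt/\varepsilon$ of them. On the remaining set $A'$ we have $\|B^b\|\le\varepsilon$, so $B^g\succeq qq^{\mathsf T}-(h+\varepsilon)I$. Thus $(1-\varepsilon)B^g$ is the required lift. ∎

**Proof of Lemma 3.** Choose $s$ with $2\sqrt{2s^{\gamma+2}}=\theta/4$. Fix $A$ of size $m\ge m_0$, and put $t=s\lambda_m$. Let $B_{ij}=t\mathbf 1\{U_{ij}>t\}$ for distinct $i,j\in A$, and $B_{ii}=0$. Then $\mathbb EB=t(1-F(t))(J-I)$. By (1), the entries have variance at most $2s^{\gamma+2}/m$ for large m. By (T1), for large m and with probability at least $1/2$,

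$$B\succeq(t/2)J-(\theta/2)I.$$

Apply Lemma 2 with $\varepsilon=\theta/2$ and $r=2m\log n$. This gives the stated lift with $c=s/4$. The number of deleted indices is $O(m\lambda_m\log n)$, which is at most $m/2$ for large n because $\lambda_{m_0}\log n\to0$. The total failure probability is at most $\sum_{m\ge m_0}n^m\cdot2n^{-2m}\to0$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 3. On $\Delta$ we have $\theta^3\le v_0\le\bar v\le\theta^{-2}$. Hence $f-f_0$ and $\bar v-v_0$ are nonnegative and comparable up to constants. Lemma 1 gives $f(x^*)\le f(y)\le\min f_0+K\lambda_k$, and so

$$f_0(x^*)-\min f_0\le K\lambda_k,\qquad\bar v(x^*)-v_0(x^*)\le K\lambda_k.\tag{5}$$

We first bound $\|x^*\|_2$. Let $|x|_0=\sqrt{v_0(x)}$, which is a Euclidean norm with $|x|_0^2\ge\theta^3\|x\|_2^2$. Put $a=|x^*|_0$ and $a'=|y|_0$. Then

$$\kappa(a+a'-|x^*+y|_0)=f_0(x^*)+f_0(y)-2f_0\big(\tfrac{x^*+y}2\big)\le K\lambda_k,$$

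and therefore

$$aa'\,|x^*/a-y/a'|_0^2=(a+a')^2-|x^*+y|_0^2\le K\lambda_k.$$

Both $a$ and $a'$ lie between positive constants, and $\|y\|_2^2\le1/k=o(\lambda_k)$. It follows that $\|x^*\|_2^2\le K\lambda_k$. In particular, $T_{m_0}(x^*)\le(Km_0\lambda_k)^{1/2}=o(1)$.

For $m\ge m_0$, let $A$ index the m largest weights, and take $A'$ from Lemma 3. By (2), (5) and the bound on $\|x^*\|_2$,

$$\lambda_m\Big(\sum_{i\in A'}x_i^*\Big)^2\le K\lambda_k.$$

Thus $T_m(x^*)\le K(m/k)^{1/(2\gamma+4)}+T_{\lfloor m/2\rfloor}(x^*)$. Iterate until the index falls below $m_0$, and sum the geometric series. This proves the bound on $T_m$. Taking $m=N(x^*)$ gives $N(x^*)\ge ck$. ∎

### C Proof of Theorem 2

Put $f_\infty=-\mu_0+\kappa\sigma_0\sqrt\rho$. On $\Delta$ we have $v_0(x)=\sigma_0^2\{\rho+(1-\rho)\|x\|_2^2\}$, so

$$f(x)\ge f_0(x)\ge f_\infty+\frac dn\sum_iix_i.\tag{6}$$

(a) The first-order conditions give $x_i^0=(\nu-\alpha i)_+$ for some $\nu$, where

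$$\alpha=\frac{d\sqrt{v_0(x^0)}}{\kappa\sigma_0^2(1-\rho)n}=\Theta(1/n).$$

If $\ell$ weights are positive, then $\alpha\ell(\ell-1)/2\le1$. Hence $\ell<n$ for large n, which also gives $1\le\alpha\ell(\ell+1)/2$ and $x_1^0\le\alpha\ell$. Therefore $\ell=\Theta(\sqrt n)$ and all weights are $O(n^{-1/2})$.

(b) The definition of k gives $k/n=\lambda_k$. Let $y$ be uniform on the first $\lceil k\rceil$ assets. For large n,

$$f_0(y)-f_\infty\le d\lceil k\rceil/n+O(1/k)\le2d\lambda_k.$$

Theorem 1 gives $N(x^*)\ge ck$ and $f(x^*)\le f_\infty+Kk/n$. By (6), $\sum_iix_i^*\le Kk$. Markov's inequality then places at least half of the wealth in the first $2Kk$ assets.

(c) Let $V=\overline C-\rho J$, whose entries lie in $[0,1-\rho]$. Fix $\ell$, and form as many disjoint blocks of size $\ell$ as possible from the first $\lfloor\sqrt n\rfloor$ assets. W.h.p. some block has all its margins at most $1/\ell$. Equal weights on this block give $x^{\mathsf T}Vx\le2/\ell$ and $\mu^{\mathsf T}x\ge\mu_0-d/\sqrt n$. Since $\ell$ is arbitrary, $\min\hat f\to f_\infty$ in probability. Hence $\hat x^{\mathsf T}V\hat x\to0$ in probability, uniformly over minimizers.

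Now let $\nu=\mathbb EV_{12}>0$ and $m=\lceil32\nu^{-2}\log n\rceil$. For sets $A,A'$ of size m, the variable $\mathbf 1_A^{\mathsf T}V\mathbf 1_{A'}$ has mean at least $\nu m^2$. It is a constant plus at most $m^2$ independent terms in $[0,2]$. By Hoeffding's inequality, it falls below $\nu m^2/2$ with probability at most $e^{-\nu^2m^2/8}\le n^{-4m}$. So w.h.p. this happens for no pair $A,A'$.

Suppose that $N(x)>m$. After the m largest weights are removed, the remaining mass exceeds $1/2$ and every remaining weight is below $1/(2m)$. The normalized remainder is therefore a convex combination of vectors $\mathbf 1_A/m$ with $|A|=m$. This gives $x^{\mathsf T}Vx\ge\nu/8$, so w.h.p. no such $x$ is a minimizer. ∎

### D Proofs for Section 5

By rescaling $\kappa$, we may take $\sigma_0=1$. Put $h=1-\rho$. We have $\mathbb E(u-U_{12})_+=\int_0^uF(s)\,ds$ and $\mathbb E(u-U_{12})_+^2=2\int_0^u(u-s)F(s)\,ds$. Hence, uniformly for $s$ in compact subsets of $(0,\infty)$,

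$$\mathbb E(s\tau-U_{12})_+=\Theta(\tau^{\gamma+1})=\Theta\Big(\frac1{n\tau}\Big),\qquad n\,\mathbb E(s\tau-U_{12})_+^2\to4h^2s^{\gamma+2}.\tag{7}$$

**Proof of Lemma 4.** Let $H_{ij}=(\tau-U_{ij})_+$ for $i\ne j$, and set $H_{ii}=U_{ii}=0$. Put $\nu=\mathbb EH_{12}$ and $Y=H-\nu(J-I)$. Note that $\tau\nu n^2=\Theta(n)$ and $U_{ij}H_{ij}=\tau H_{ij}-H_{ij}^2$. By (7), w.h.p.

$$\|Y\|\le4h+o(1),\qquad\|Y\mathbf 1\|_\infty\le\log n,\qquad\langle U,H\rangle=\tau\nu n^2-4h^2n+o(n).$$

These follow from (T1), Bernstein's inequality and Chebyshev's inequality, respectively.

Let $C$ maximize $\mathbf 1^{\mathsf T}C\mathbf 1$ over $\mathcal C$, and put $B=C-C^0$. Then $B\le U$ and $\mathbf 1^{\mathsf T}B\mathbf 1\ge0$. For $w\in[0,2]^n$ and $W=\operatorname{diag}(w)$,

$$\nu\,w^{\mathsf T}Bw=\langle WBW,H\rangle-\langle WBW,Y\rangle.\tag{8}$$

The matrices $WCW$ and $WC^0W$ are positive semidefinite with trace at most $4n$. So the right side of (8) is at most $4\langle U,H\rangle+8n\|Y\|=O(n)$, and $w^{\mathsf T}Bw\le Kn^2\tau$.

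If $s\perp\mathbf 1$ and $\|s\|_\infty\le1$, then $s^{\mathsf T}Bs\ge-s^{\mathsf T}C^0s\ge-n$. Taking $w=\mathbf 1\pm s$ gives $|s^{\mathsf T}B\mathbf 1|\le Kn^2\tau$. With $P=I-J/n$, we have

$$\langle B,Y\rangle=\langle PBP,Y\rangle+\frac2n(PY\mathbf 1)^{\mathsf T}B\mathbf 1+\frac{\mathbf 1^{\mathsf T}B\mathbf 1}{n^2}\,\mathbf 1^{\mathsf T}Y\mathbf 1.$$

By the preceding bounds, the last two terms are $O(n\tau\log n)=o(n)$. Moreover, $PBP=PCP-hP$, where $PCP\succeq0$ has trace $n-\mathbf 1^{\mathsf T}C\mathbf 1/n\le hn$, and $\langle P,Y\rangle=O(1)$. Thus $-\langle B,Y\rangle\le4h^2n+o(n)$.

Now (8) with $w=\mathbf 1$ gives $\nu\,\mathbf 1^{\mathsf T}B\mathbf 1\le\tau\nu n^2+o(n)$. The lemma follows because $\bar v(\mathbf 1/n)=\rho+h/n+\mathbf 1^{\mathsf T}B\mathbf 1/n^2$. ∎

**Proof of Lemma 5.** The resolvent identities below are standard (see [10]), and so is the contraction argument for the vector equation (see [2]).

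*Construction.* By scaling, take $\ell=1$. Put $Z_{ij}=Y_{ij}/(g_i+g_j)$ and $S_{ij}=\mathbb EZ_{ij}^2$. After multiplying all $g_i$ by a large constant, we have

$$(1+g_i^2)(S\mathbf 1)_i\le1-\eta/2.\tag{9}$$

Let $\omega_i=g_i+\mathrm i$ and $z_i=-1/\omega_i-(S\omega)_i$. Then $|z_i|=O(1)$ and $\operatorname{Im}z_i=(1+g_i^2)^{-1}-(S\mathbf 1)_i\ge c$. Define

$$G=(Z-\operatorname{diag}z)^{-1},\qquad M=\operatorname{Im}G=G\operatorname{diag}(\operatorname{Im}z)\,G^*\succ0.$$

Since $G$ is complex symmetric, $M$ is also its entrywise imaginary part.

Let $G^{(i)}$ and $G^{(ij)}$ be the inverses formed after deleting the indicated rows and columns. These matrices and $G$ have norm at most $1/c$. Let $Z_i$ be the ith column of $Z$, restricted to the remaining indices. For $i\ne j$, Schur complements give

$$-\frac1{G_{ii}}=z_i+Z_i^{\mathsf T}G^{(i)}Z_i,\qquad G^{(i)}_{jj}=G_{jj}-\frac{G_{ij}^2}{G_{ii}},\tag{10}$$

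$$G_{ij}=-G_{ii}G^{(i)}_{jj}\big(Z_{ij}-Z_i^{\mathsf T}G^{(ij)}Z_j\big).\tag{11}$$

*Concentration.* Each estimate in this step fails with probability $O(n^{-4})$, so w.h.p. they hold for all indices.

Let $\Gamma\succeq0$ be real, of bounded norm and independent of $Z_i$. By (T3), $\|\Gamma^{1/2}Z_i\|_2$ is within $O(\tau\sqrt{\log n})$ of its conditional root mean square $(\sum_jS_{ij}\Gamma_{jj})^{1/2}=O(1)$. Apply this to $I$ and to the positive and negative parts of $\operatorname{Re}G^{(i)}$ and $\operatorname{Im}G^{(i)}$. We obtain

$$\|Z_i\|_2=O(1),\qquad Z_i^{\mathsf T}G^{(i)}Z_i=\sum_{j\ne i}S_{ij}G^{(i)}_{jj}+o(1).$$

Bernstein's inequality, conditionally on $G^{(ij)}$, shows that each coordinate of $G^{(ij)}Z_j$ is $O(\tau\log n)$. This vector has bounded Euclidean norm and is independent of $Z_i$. A second application of Bernstein's inequality gives

$$Z_i^{\mathsf T}G^{(ij)}Z_j=O\big(\sqrt{(\log n)/n}+\tau^2\log^2n\big)=o(\tau),$$

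where we used $\gamma>0$.

Now (10) and (11) give $|G_{ii}|\ge c$, $G_{ij}=O(\tau)$ and $G^{(i)}_{jj}=G_{jj}+O(\tau^2)$. So $u_i=G_{ii}$ satisfies, uniformly in i,

$$-1/u_i=z_i+(Su)_i+o(1).\tag{12}$$

*Stability.* Let $D=\max_i|u_i-\omega_i|/\sqrt{\operatorname{Im}u_i\operatorname{Im}\omega_i}$. Each ratio is unchanged when $u_i,\omega_i$ are replaced by $-1/u_i,-1/\omega_i$. By (12) and the Cauchy–Schwarz inequality,

$$|1/u_i-1/\omega_i|\le D\sqrt{(S\operatorname{Im}u)_i(S\mathbf 1)_i}+o(1).$$

Also $\operatorname{Im}(-1/u_i)\ge c+(S\operatorname{Im}u)_i$ and $\operatorname{Im}(-1/\omega_i)=(1+g_i^2)^{-1}$. With (9), this yields $D\le\sqrt{1-\eta/2}\,D+o(1)$. Hence $u_i=\omega_i+o(1)$ uniformly, and $M_{ii}=1+o(1)$.

Finally, (11) gives $G_{ij}=-\omega_i\omega_jZ_{ij}+o(\tau)$. Since $\operatorname{Im}(\omega_i\omega_j)=g_i+g_j$, we conclude that $M_{ij}=-Y_{ij}+o(\tau)$. ∎

**Proof of Lemma 6.** It suffices to treat an arbitrary sequence of vectors $q$. Pairs with very small margins cannot absorb the errors of Lemma 5, so we separate them first. Fix a small $\zeta\in(0,1/18)$, to be chosen below, and put $p=F(\zeta\tau)$. For each pair take three independent variables:

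- $\chi_{ij}$, Bernoulli with parameter $p$;
- $U'_{ij}$, with the law of $U_{12}$ given $U_{12}>\zeta\tau$;
- $U''_{ij}$, with the law of $U_{12}$ given $U_{12}\le\zeta\tau$.

Realize $U_{ij}$ as $U'_{ij}$ if $\chi_{ij}=0$, and as $U''_{ij}$ otherwise.

Let $\Lambda=(1-\varepsilon)\tau qq^{\mathsf T}$. For $i\ne j$, let $Y_{ij}$ be $(\Lambda_{ij}-U'_{ij})_+$ minus its mean, and set $Y_{ii}=0$. Put $r_i=q_i^{\gamma+2}$ and $g_i=1/r_i$. By (7), the subtracted means are $o(\tau)$, and

$$\mathbb EY_{ij}^2\le(1+o(1))(1-\varepsilon)^{\gamma+2}\,\frac{4h^2r_ir_j}n.$$

We have $g_i/(g_i+g_j)=r_j/(r_i+r_j)$, $4r_ir_j\le(r_i+r_j)^2$ and $\sum_jr_j^2=n$. Therefore

$$\sum_j\Big(\frac{g_i}{g_i+g_j}\Big)^2\mathbb EY_{ij}^2\le(1+o(1))(1-\varepsilon)^{\gamma+2}h^2.$$

So Lemma 5 applies with $\ell=(1-\varepsilon)h$. Let $R$ be $\Lambda+M$ with its diagonal set to zero. It is independent of $\chi$, and w.h.p.

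$$R\succeq\Lambda-(\ell+o(1))I,\qquad R_{ij}=\min\{\Lambda_{ij},U'_{ij}\}+o(\tau)\quad(i\ne j).$$

The minimum lies in $[\zeta\tau,9\tau]$. Hence, for large n, the zero-diagonal matrix with entries $B_{ij}=(1-\varepsilon/2)(1-\chi_{ij})R_{ij}$ satisfies $0\le B_{ij}\le\min\{U_{ij},10\tau\}$.

Write $B=(1-\varepsilon/2)\{(1-p)R-\Xi\}$, where $\Xi_{ij}=(\chi_{ij}-p)R_{ij}$. Given such an $R$, the entries of $\Xi$ above the diagonal are independent and centred. They are bounded by $10\tau$ and have variance at most $100p\tau^2\le K\zeta^\gamma/n$, with $K$ independent of $\zeta$. By (T1), we can choose $\zeta$ so that $\|\Xi\|\le\varepsilon h/4$ w.h.p. Since $p\to0$, we obtain

$$B\succeq(1-\varepsilon)^2\tau qq^{\mathsf T}-(1-\varepsilon/2)hI.\qquad∎$$

**Proof of Theorem 3.** The portfolio $\mathbf 1/n$ minimizes $v_0$, so Theorem 1 applies with $y=\mathbf 1/n$ and $k=n$. Consequently, w.h.p. any $o(n)$ assets carry total weight $o(1)$ in every robust portfolio. Lemma 4, the inequality $f(x^*)\le f(\mathbf 1/n)$ and the assumption on the means give

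$$\bar v(x^*)\le\rho+(1+o(1))\tau.\tag{13}$$

Fix a small $\alpha\in(0,1/2)$. For each $A\subseteq\{1,\dots,n\}$, put

$$a^A=\mathbf 1_A-\frac{|A|}n\mathbf 1,\qquad q^A=\frac{\mathbf 1+\alpha a^A}{\nu_A},$$

where $\nu_A$ is chosen so that $n^{-1}\sum_j(q_j^A)^{2\gamma+4}=1$. The entries of $a^A$ lie in $[-1,1]$ and sum to zero. Jensen's inequality and Taylor's formula thus give $1\le\nu_A\le\min\{3/2,1+K\alpha^2\}$, with $K$ depending only on $\gamma$. In particular, $q^A\in[1/3,3]^n$.

Apply Lemma 6 with $\varepsilon=\alpha^2$. Then apply Lemma 2 with $\varepsilon=\alpha^2h/2$, $t=10\tau$ and $r=n$. Since $2^n\cdot2e^{-n}\to0$, w.h.p. the following holds for every $A$: there is a $((1-\alpha^2)^2\sqrt\tau\,q^A,\,h)$-lift on a set that omits only $O(n\tau)=o(n)$ assets.

Given $x^*$, choose $A=\{i:x_i^*>1/n\}$. Then $D:=(a^A)^{\mathsf T}x^*=\frac12\|x^*-\mathbf 1/n\|_1$. We have $C^0\succeq hI$ and $v_0(x^*)-h\|x^*\|_2^2=\rho$. The omitted assets carry weight $o(1)$, so (2) gives

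$$\bar v(x^*)-\rho\ge(1-K\alpha^2)\,\tau\,(1+\alpha D-o(1))^2.$$

Comparison with (13) yields $D\le K\alpha+o(1)$ and

$$1-K\alpha^2-o(1)\le\frac{\bar v(x^*)-\rho}\tau\le1+o(1).$$

As $\alpha$ can be taken arbitrarily small, both limits follow. ∎
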